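# Regression under Fourier-oscillating noise without a finite endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract:** In errors-in-variables regression, zeros of the characteristic function of the measurement error can slow down estimation. Without replicated data, the known remedies restrict the support or the tails of the covariate. We show that the response can do the same job if it has finite variance and the regression error is independent of the covariate. The law of the regression error may be unknown. The measurement error density is known and belongs to a class containing the ordinary smooth Fourier-oscillating densities. It comes with a length $\ell$, which for a sum of uniform variables is the length of its support. Suppose that, on a compact interval, the design density is bounded above and below, and the regression curve is Hölder smooth and has disjoint ranges on two subintervals longer than $\ell$. Then a minimum distance estimator attains the classical deconvolution rate on that interval. For sums of two or more i.i.d. uniform errors this rate is minimax, and it deteriorates by a power of the sample size if either the independence or the range condition is dropped.

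**Keywords:** deconvolution; errors-in-variables regression; measurement errors; minimax rates; minimum distance estimation.

**AMS subject classification:** 62G08, 62G07, 62G20.

## 1 Introduction

We study the estimation of a regression curve when the covariate is observed with an additive error whose characteristic function has zeros. Delaigle and Meister (2011) showed that periodic zeros leave the convergence rate on compact intervals unchanged if the curve being deconvolved has a finite left endpoint. For density estimation, some restriction of this kind is in general unavoidable. Their regression estimators are built from deconvolved curves and inherit the restriction: the covariate is assumed to be compactly supported. However, a regression sample carries more information than a conditional mean, and it is natural to ask whether the response itself can supply the endpoint.

We show that it can, under two main conditions. The regression error must be independent of the covariate, and the curve must have disjoint ranges on two sufficiently long intervals. The response then splits the covariate distribution, locally, into one part with a left endpoint and one part with a right endpoint. In Section 2 we describe the model, review earlier work and define our estimator. In Section 3.1 we show that it reaches the classical rate for Hölder curves on an interval where the design density is bounded above and below. The design density need not be continuous, and no support or moment condition is placed on the covariate. In Section 3.2 we show that, for sums of at least two i.i.d. uniform errors, the rate is optimal and neither main condition can be dropped. For those errors, observing the response also improves the rate at which a smooth covariate density can be estimated. Proofs are in Section 4.

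## 2 Errors-in-variables regression

We observe an i.i.d. sample $(W_1,Y_1),\ldots,(W_n,Y_n)$ distributed as $(W,Y)$, where

$$Y=g(X)+\varepsilon,\qquad W=X+\delta . \tag{2.1}$$

Unless stated otherwise, $X\sim f_X$, $\delta\sim f_\delta$ and $\varepsilon$ are mutually independent, and $E\varepsilon=0$. The density $f_\delta$ is known, whereas $g$, $f_X$ and the law of $\varepsilon$ are not. We wish to estimate $g$ on a fixed interval $[a,b]$. We write $\|\cdot\|$ for the norm of $L_2[a,b]$, $v^{\rm ft}(t)=\int e^{itx}v(x)\,dx$, and $\langle v,\xi\rangle=\int v\xi$.

### 2.1 The classical rate

Suppose that $|f_\delta^{\rm ft}(t)|\asymp(1+|t|)^{-\alpha}$. Then one can estimate $gf_X$ and $f_X$ by dividing empirical Fourier transforms by $f_\delta^{\rm ft}$, and take the ratio. For curves of smoothness $\beta$, the squared error has the classical order $n^{-2\beta/(2\beta+2\alpha+1)}$; see Fan and Truong (1993). Delaigle, Fan and Carroll (2009) developed a design-adaptive local polynomial version. These estimators are linear in the $Y_j$'s, and make no use of the independence of $\varepsilon$ and $X$.

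### 2.2 Fourier-oscillating errors

The ordinary smooth Fourier-oscillating errors of Hall and Meister (2007) and Delaigle and Meister (2011) satisfy

$$|f_\delta^{\rm ft}(t)|\ge c_1|\sin(\pi t/\lambda)|^{\nu}(1+|t|)^{-\alpha}, \tag{2.2}$$

with $c_1,\lambda,\alpha>0$ and an integer $\nu\ge1$. We work with a larger class, in which the zeros need not be periodic.

**Condition (E).** There is a density $q$ with support $[0,\ell]$ whose $\nu$th distributional derivative $\mu$, for some integer $\nu\geq1$, is a finite signed measure with atoms at $0$ and at $\ell$. Moreover, for some $c_1,\alpha>0$ and all $t$,

$$|f_\delta^{\rm ft}(t)|\ge c_1|q^{\rm ft}(t)|(1+|t|)^{\nu-\alpha}. \tag{2.3}$$

Since $f_\delta^{\rm ft}$ does not vanish near the origin, (2.2) implies (E). Indeed, we may take for $q$ the density of a sum of $\nu$ independent $U[0,2\pi/\lambda]$ variables, so that $\ell=2\pi\nu/\lambda$. Other possible choices of $q$ are truncated normal densities ($\nu=1$), the Epanechnikov density ($\nu=2$), and densities of sums of $\nu$ uniforms of unequal widths. In each case $f_\delta$ may be a translate of $q$, or the convolution of $q$ with an ordinary smooth density.

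Hall and Meister (2007) handle the zeros by a ridge parameter. They show that zeros of order $\nu$ can limit the rate of the mean integrated squared error (MISE) of density estimators to $n^{-1/(2\nu)}$. Their regression model is (2.1) with mutual independence, but their estimator is again linear in the $Y_j$'s.

Delaigle and Meister (2011), building on Groeneboom and Jongbloed (2003), estimate a finite difference of the target and then undo the differencing, starting from a known lower bound on the support. This gives the classical rate under (2.2). Their local polynomial estimator requires no derivatives of $f_X$, but $g$ and $f_X$ are assumed to have compact support.

For density estimation, Belomestny and Goldenshluger (2021) replace the endpoint by moment conditions that depend on the zeros. Goldenshluger and Kim (2021) treat heavy tails. For a sum of $\nu$ i.i.d. uniforms, they show that the pointwise squared risk over a Hölder class with no tail condition is at least of order $n^{-2\beta/(2\nu\beta+2\nu+1)}$. Meister and Neumann (2010) deal with the zeros by using replicated measurements.

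Independence of the regression error has long been used to obtain identifiability when $f_\delta$ is unknown; see Reiersøl (1950) and Schennach and Hu (2013). The latter assume that the characteristic functions of the errors do not vanish. We know of no earlier work that uses independence to remove the effect of the zeros on the rate.

### 2.3 An estimation procedure that needs no endpoint

Let $\|\cdot\|_{C^\beta}$ denote the usual Hölder norm of order $\beta>0$ on $[a,b]$; for integer $\beta$, the derivative of order $\beta-1$ is required to be Lipschitz. Fix $C\ge1$. Let $\Theta$ be the set of pairs $\theta=(g,f)$ of real functions on $[a,b]$ such that

$$\|g\|_{C^\beta}\le C,\qquad 1/C\le f\le C .$$

Our substitute for the endpoint is the following.

**Condition (S).** There are closed intervals $I_0,I_1\subset[a,b]$ of length $\ell+1/C$ such that $\min_{I_1}g-\max_{I_0}g\ge1/C$.

The intervals need not be known. For $C$ large, (S) holds for any strictly monotone curve as soon as $b-a>2\ell$. If $[a,b]$ is also large enough, it holds for any nonconstant monotone curve, any nonconstant polynomial, and any positive continuous curve that vanishes at infinity.

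As in Delaigle and Meister (2011), we first estimate auxiliary curves for which the zeros cancel. Let $\widehat p_u$ and $\widehat p_Y$ be the tempered distributions with Fourier transforms

$$\widehat p_u^{\,\rm ft}(t)=\frac{q^{\rm ft}(t)}{f_\delta^{\rm ft}(t)}\,\frac1n\sum_{j=1}^ne^{iuY_j+itW_j},\qquad
\widehat p_Y^{\,\rm ft}(t)=\frac{q^{\rm ft}(t)}{f_\delta^{\rm ft}(t)}\,\frac1n\sum_{j=1}^nY_je^{itW_j}. \tag{2.4}$$

By (2.3), the ratio is defined almost everywhere and grows at most polynomially.

For $v\in L_2[a,b]$, let $Av$ be the restriction of $q*v$ to $[a+\ell,b]$. This is a continuous function, and it does not depend on how $v$ is extended outside $[a,b]$. On $[a+\ell,b]$, the expectations of $\widehat p_u$ and $\widehat p_Y$ are

$$p_u=\varphi_\varepsilon(u)\,A(f_Xe^{iug}),\qquad p_Y=A(f_Xg), \tag{2.5}$$

where $\varphi_\varepsilon(u)=Ee^{iu\varepsilon}$. Independence enters only through the fact that the factor $\varphi_\varepsilon(u)$ does not depend on $x$.

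The operator $A$ is not injective, but it can be inverted on functions that vanish on an interval longer than $\ell$. To see how (S) helps, suppose for a moment that $\varphi_\varepsilon$ is known. Combining the $p_u$'s then gives access to $A\{f_X\psi(g)\}$ for a dense set of functions $\psi$. If $\psi=0$ on $g(I_0)$ and $\psi=1$ on $g(I_1)$, then

$$f_X=f_X\,\psi(g)+f_X\,\{1-\psi(g)\},$$

and each term vanishes on an interval longer than $\ell$. Three difficulties remain: such a $\psi$ is available only approximately, $\varphi_\varepsilon$ is unknown, and $f_X$ may be rough. We deal with them together by a minimum distance method.

Fix an integer $\sigma>\alpha+1/2$. For a bandwidth $h\in(0,1]$, put $\|\xi\|_h^2=\sum_{k=0}^\sigma h^{2k}\int|\xi^{(k)}|^2$, and define

$$\begin{aligned}
|v|_h&=\sup\big\{|\langle v,\xi\rangle| :\ \xi\in C_c^\infty(a,b),\ \|\xi\|_h\le1\big\},\\
[p]_h&=\sup\big\{|\langle p,\xi\rangle|+|\langle p^{(\nu)},\xi\rangle| :\ \xi\in C_c^\infty(a+\ell,b),\ \|\xi\|_h\le1\big\}.
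\end{aligned}$$

Roughly, $|v|_h$ is the $L_2$ norm of $v$ after smoothing at scale $h$. With $\tau=1/C$ and $\tilde\theta=(\tilde g,\tilde f)\in\Theta$, let

$$\widehat\Gamma(\tilde\theta)=\int_{-\tau}^{\tau}\inf_{c\in\mathbb C}\big[\widehat p_u-cA(\tilde fe^{iu\tilde g})\big]_h\,du+\big[\widehat p_0-A\tilde f\big]_h+\big[\widehat p_Y-A(\tilde f\tilde g)\big]_h. \tag{2.6}$$

The infimum over $c$ removes the unknown factor $\varphi_\varepsilon(u)$. Our estimator is any measurable $\widehat\theta=(\widehat g,\widehat f)\in\Theta$ such that

$$\widehat\Gamma(\widehat\theta)\le\inf_{\tilde\theta\in\Theta}\widehat\Gamma(\tilde\theta)+1/n. \tag{2.7}$$

Such a choice exists, since the infimum can be taken over a countable $L_2$-dense subset of $\Theta$.

**Remark 1.** If $f_\delta=q$, then $\widehat p_u$ and $\widehat p_Y$ are weighted empirical measures of the $W_j$'s. The estimator then uses only $n$ and the pairs with $W_j\in(a+\ell,b)$. It is therefore unaffected if the measurements are censored outside that window, for instance at a detection limit.

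## 3 Asymptotic properties

Throughout, const. denotes a generic positive constant that does not depend on $n$, $h$, or the particular member of the class under consideration.

### 3.1 Stability and rates of convergence

For $\theta=(g,f)\in\Theta$, define $\Gamma_h(\theta,\tilde\theta)$ as in (2.6), with $\widehat p_u$ and $\widehat p_Y$ replaced by $A(fe^{iug})$ and $A(fg)$. The main step is a deterministic inequality.

**Theorem 3.1.** *Let $q$ be as in* (E). *For all $h\in(0,1]$, all $\theta\in\Theta$ satisfying* (S), *and all $\tilde\theta\in\Theta$,*

$$\|g-\tilde g\|+|f-\tilde f|_h\le{\rm const.}\cdot\big\{\Gamma_h(\theta,\tilde\theta)+h^\beta\big\}.$$

Let $\mathcal M$ be the class of models (2.1) for which $EY^2\le C$ and the restriction of $(g,f_X)$ to $[a,b]$ lies in $\Theta$ and satisfies (S). Let $\mathcal M'$ be the subclass on which also $\|f_X\|_{C^\beta}\le C$.

**Theorem 3.2.** *Assume* (E) *and take $h\asymp n^{-1/(2\beta+2\alpha+1)}$. Then the estimator* (2.7) *satisfies*

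$$\sup_{\mathcal M}E\int_a^b|\widehat g(x)-g(x)|^2dx=O\big(n^{-2\beta/(2\beta+2\alpha+1)}\big).$$

*If the minimization is restricted to pairs with $\|\tilde f\|_{C^\beta}\le C$, then both $E\|\widehat g-g\|^2$ and $E\|\widehat f-f_X\|^2$ are of this order, uniformly over $\mathcal M'$.*

Thus the rate of Delaigle and Meister (2011) holds without an endpoint and for a larger class of measurement errors. For the estimation of $g$, the design density need not be smooth.

**Remark 2.** The proof of Theorem 3.1 uses compactness and gives no explicit constant. The estimator depends on $\beta$ and $C$, and (2.7) is a nonconvex problem. We do not study adaptation or numerical performance.

### 3.2 Optimality and the role of the assumptions

**Theorem 3.3.** *Let $f_\delta=q$ be the density of a sum of $\nu\geq1$ independent $U[0,L]$ variables, so that $\alpha=\nu$ and $\ell=\nu L$. Suppose that $b-a>2\ell$ and that $C$ is sufficiently large. For $n$ large, the minimax MISE for estimating $g$ on $[a,b]$ is at least*

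$${\rm const.}\cdot n^{-2\beta/(2\kappa\beta+2\nu+1)},$$

*where*

(a) *$\kappa=1$ over $\mathcal M'$, even if $\varepsilon$ is known to be standard normal;*

(b) *$\kappa=\nu$ over the class obtained from $\mathcal M'$ by weakening the independence of $\varepsilon$ and $X$ to $E(\varepsilon|X)=0$ and $E(\varepsilon^2|X)\le C$, with $\delta$ still independent of $(X,\varepsilon)$;*

(c) *$\kappa=2\nu/(\nu+1)$ over the class obtained from $\mathcal M$ by dropping* (S), *even if $\varepsilon$ is known to be standard normal.*

*The bounds in* (a) *and* (b) *also hold for estimating $f_X$. Over $\mathcal M'$, the bound with $\kappa=\nu$ holds for all estimators of $f_X$ that use only $W_1,\ldots,W_n$.*

Part (a) shows that Theorem 3.2 is rate-optimal for these errors. When $\nu\ge2$ we have $\kappa>1$ in (b) and (c), so both assumptions affect the minimax rate. The exponent in (b) is the one found by Goldenshluger and Kim (2021) for pointwise density estimation. We do not claim that the bounds in (b) and (c) are attained.

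**Example 1.** Take a triangular error ($\nu=2$) and $\beta=2$. Over $\mathcal M'$, both $g$ and $f_X$ have minimax rate $n^{-4/9}$. Without independence, no estimator of $g$ converges faster than $n^{-4/13}$. The same limit applies to estimators of $f_X$ that ignore the responses.

**Remark 3.** In the models used to prove (b), the conditional law of $\varepsilon$ given $X=x$ tends to the standard normal law in total variation, uniformly in $x$. Hence an asymptotically vanishing departure from independence can suffice to lose the classical rate.

For windowed data as in Remark 1, the assumptions matter for identifiability itself, for every $q$ and also when $\nu=1$. Say that two models *agree on* a set $D$ if they give the same law of $(W,Y)$ on the event $\{W\in D\}$.

**Proposition 3.4.** *Let $f_\delta=q$ be as in* (E), *let $b-a>\ell$, and let $D$ be a bounded interval. Let $f$ be a continuous, strictly positive density on $\mathbb R$, and let $g$ be bounded and continuous. In each case below, there is an arbitrarily small $v\in C_c^\infty(\mathbb R)$ with the stated property.*

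(a) *If $g$ is constant outside an interval of length less than $\ell$, then the two models* (2.1) *with curve $g$, a common law of $\varepsilon$ and design densities $f\pm v$ agree on $D$, although these densities differ on $[a,b]$.*

(b) *If $g$ satisfies* (S), *then the curves $fg/(f\pm v)$ differ on $[a,b]$, and they are the regression curves of two models that agree on $D$, in which independence of $\varepsilon$ and $X$ is weakened to $E(\varepsilon|X)=0$.*

By (a), for recovering the pair $(g,f_X)$ from windowed data, the length $\ell$ in (S) cannot be replaced by a smaller one.

## 4 Proofs

For $\xi\in C_c^\infty(a+\ell,b)$, the functions $\int\xi(\cdot+y)q(y)\,dy$ and $\int\xi(\cdot+y)\,\mu(dy)$ belong to $C_c^\infty(a,b)$. By Minkowski's inequality,

$$[Av]_h\le{\rm const.}\cdot|v|_h,\qquad |v|_h\le\|v\|. \tag{4.1}$$

We also allow $h=0$ in the norms, so that $|v|_0=\|v\|$. Let $K\in C_c^\infty(-1,1)$ be an even kernel with integral one and vanishing moments of orders $1,\ldots,\lceil\beta\rceil$, and put $K_h=h^{-1}K(\cdot/h)$. Let $B\in C_c^\infty(0,1)$ be a nonzero function with $0\le B\le1$.

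**Lemma 4.1.** *Let $h,h_j\in(0,1]$.*

(i) *For $m\in C^\beta$ and $v\in L_2[a,b]$, we have $|mv|_h\le{\rm const.}\cdot\|m\|_{C^\beta}(|v|_h+h^\beta\|v\|)$.*

(ii) *If $m$ is real, $\|m\|_{C^\beta}\le2C$ and $1/C\le f\le C$, then $\|m\|\le{\rm const.}\cdot(|fm|_h+h^\beta)$.*

(iii) *Suppose that $h_j\to0$, $|v_j|_{h_j}\le1$ and $h_j^\beta\|v_j\|\to0$. Then there are $v\in L_2[a,b]$ and a subsequence along which $\langle v_j,m_j\xi\rangle\to\langle v,m\xi\rangle$ whenever $\xi\in C_c^\infty(a,b)$, the $m_j$ are bounded in $C^\beta$, and $m_j\to m$ uniformly.*

**Proof:** (i) Extend $m$ to $\mathbb R$ with comparable Hölder norm and put $m_h=K_h*m$. Then $\|m-m_h\|_\infty\le{\rm const.}\cdot h^\beta\|m\|_{C^\beta}$, and $h^k\|m_h^{(k)}\|_\infty\le{\rm const.}\cdot\|m\|_{C^\beta}$ for $k\le\sigma$. Leibniz's rule gives $\|m_h\xi\|_h\le{\rm const.}\cdot\|m\|_{C^\beta}\|\xi\|_h$. Now write $\langle mv,\xi\rangle=\langle v,m_h\xi\rangle+\langle v,(m-m_h)\xi\rangle$.

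(ii) Divide $[a,b]$ into $\lceil1/h\rceil$ equal cells. Let $P$ be, on each cell, a Taylor polynomial of $m$ of degree $\lceil\beta\rceil-1$, so that $\|m-P\|_\infty\le{\rm const.}\cdot h^\beta$. Let $\xi$ be, on each cell, the product of $P$ and the copy of $B$ rescaled to that cell. All norms on polynomials of fixed degree are equivalent, so $\|\xi\|_h\le{\rm const.}\cdot\|P\|$ and

$$\|P\|^2\le{\rm const.}\cdot\langle fP,\xi\rangle\le{\rm const.}\cdot(|fm|_h+h^\beta)\|P\|.$$

(iii) If $\xi\in L_2$ is supported in $[a+h,b-h]$, then $K_h*\xi\in C_c^\infty(a,b)$ and $\|K_h*\xi\|_h\le{\rm const.}\cdot\|\xi\|$. Hence $\bar v_j=(K_{h_j}*v_j)1_{[a+h_j,b-h_j]}$ is bounded in $L_2$. Let $v$ be its weak limit along a subsequence. Then $\langle\bar v_j,m_j\xi\rangle\to\langle v,m\xi\rangle$, while for large $j$

$$\langle v_j-\bar v_j,m_j\xi\rangle=\big\langle v_j,\,m_j\xi-K_{h_j}*(m_j\xi)\big\rangle=O(h_j^\beta\|v_j\|)\to0.\qquad\blacksquare$$

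The next lemma is a form of the endpoint inversion of Delaigle and Meister (2011). Left and right series inverses like those in its proof also appear in Belomestny and Goldenshluger (2021).

**Lemma 4.2.** *Let $I=[x_0,x_1]\subset[a,b]$ have length greater than $\ell$, and let $v\in L_2[a,b]$. With constants that may depend on $I$:*

(i) *if $v=0$ on $I$, then $|v|_h\le{\rm const.}\cdot[Av]_h$ for all $h\in[0,1]$;*

(ii) *if $Av=0$, then $\|v\|\le{\rm const.}\cdot\|v1_I\|$.*

**Proof:** Let $\iota$ be the unit mass at $0$. Write $\mu=c(\iota-\mu_1)$, where $c\neq0$ and $\mu_1$ is concentrated on $(0,\ell]$. For large $s$ we have $\int e^{-sy}|\mu_1|(dy)<1$. Therefore $E_+=c^{-1}\sum_{k\ge0}\mu_1^{*k}$ is a locally finite measure on $[0,\infty)$ with $E_+*\mu=\iota$. In the same way, the atom at $\ell$ gives a locally finite measure $E_-$ on $(-\infty,-\ell]$ with $E_-*\mu=\iota$.

Let $\chi$ be smooth, equal to $0$ near $(-\infty,x_0+\ell]$ and to $1$ near $[x_1,\infty)$. Suppose that $v=0$ on $I$, and extend $v$ by zero. Let $v_-$ and $v_+$ be its parts to the left and to the right of $I$. Then $\mu*v_+=\chi\cdot(\mu*v)$ and $\mu*v_-=(1-\chi)\cdot(\mu*v)$. Since $v_\pm=E_\pm*\mu*v_\pm$, for $\xi\in C_c^\infty(a,b)$ we get $\langle v,\xi\rangle=\langle\mu*v,\xi^\circ\rangle$, where

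$$\xi^\circ(w)=\chi(w)\int\xi(w+y)E_+(dy)+\{1-\chi(w)\}\int\xi(w+y)E_-(dy).$$

The supports of $\chi$, $1-\chi$ and $E_\pm$ show that $\xi^\circ\in C_c^\infty(a+\ell,b)$. Only $|y|\le b-a$ contributes, so $\|\xi^\circ\|_h\le{\rm const.}\cdot\|\xi\|_h$. As $\mu*v=(Av)^{(\nu)}$ on $(a+\ell,b)$, this proves (i). For (ii), apply (i) with $h=0$ to $v-v1_I$, and use (4.1). ■

Fix a density $\rho\in C_c^\infty(a+\ell,b)$ and put $\Lambda(v)=\langle Av,\rho\rangle$. Thus $\Lambda$ is integration against a density in $C_c^\infty(a,b)$, and $|\Lambda(v)|\le{\rm const.}\cdot[Av]_h$.

**Lemma 4.3.** *Let $\theta\in\Theta$ satisfy* (S), *and put $z_s=fe^{sg}$.*

(i) *Let $\tilde\theta\in\Theta$ and $\tilde z_s=\tilde fe^{s\tilde g}$. Suppose that $Af=A\tilde f$, that $A(fg)=A(\tilde f\tilde g)$, and that $\Lambda(\tilde z_s)Az_s=\Lambda(z_s)A\tilde z_s$ for $s=iu$ and almost all $|u|\le\tau$. Then $\tilde\theta=\theta$.*

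(ii) *Let $F,G\in L_2[a,b]$ be real and $d_s=(F+sG)e^{sg}$. Suppose that $AF=A(gF+G)=0$, and that $\Lambda(z_s)Ad_s=\Lambda(d_s)Az_s$ for $s=iu$ and almost all $|u|\le\tau$. Then $F=G=0$.*

**Proof:** At each point of $[a+\ell,b]$, both sides of the identities involving $s$ are entire functions of $s$. The identities therefore hold for all real $s$, and we let $s\to+\infty$. Put $\gamma_0=\max_{I_0}g$ and $\gamma_1=\min_{I_1}g$, so that $\gamma_0<\gamma_1$. Fix $w_1$ with $[w_1-\ell,w_1]\subset I_1$.

(i) We have $A(z_s-r_s\tilde z_s)=0$, where $r_s=\Lambda(z_s)/\Lambda(\tilde z_s)>0$. Let $x^*$ maximize $\tilde g$ on $I_0$, and choose $w$ with $x^*\in[w-\ell,w]\subset I_0$. Since $\tilde g$ is continuous and $q$ has support $[0,\ell]$,

$$A\tilde z_s(w)\ge e^{s\{\tilde g(x^*)-o(1)\}},\qquad Az_s(w)\le Ce^{s\gamma_0}.$$

Hence $r_s\tilde z_s\le e^{s\{\gamma_0+o(1)\}}$ uniformly on $I_0$, and Lemma 4.2(ii) yields $\|z_s-r_s\tilde z_s\|\le e^{s\{\gamma_0+o(1)\}}$. On $I_1$ we have $z_s\ge e^{s\gamma_1}/C$, so

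$$r_s(\tilde f/f)\,e^{s(\tilde g-g)}\to1\quad\text{in }L_2(I_1).$$

Along a sequence of values of $s$, the convergence holds almost everywhere. Taking the ratio of the left side at two points of convergence shows that $\tilde g-g$ and $\tilde f/f$ are almost everywhere constant on $I_1$. Evaluating $Af=A\tilde f$ and $A(fg)=A(\tilde f\tilde g)$ at $w_1$ shows that these constants are $0$ and $1$. By Lemma 4.2(ii) with $I=I_1$, the functions $f-\tilde f$ and $fg-\tilde f\tilde g$ vanish on $[a,b]$.

(ii) Put $k_s=\Lambda(d_s)/\Lambda(z_s)$ and $c_s=F/f+sG/f-k_s$, so that $A(c_sz_s)=0$. Lemma 4.2(ii) with $I=I_0$ gives

$$\|c_s1_{I_1}\|=O\big\{e^{-s(\gamma_1-\gamma_0)}(s+|k_s|)\big\}.$$

The left side is at least $\ell^{1/2}|k_s|-O(s)$. Thus $k_s=O(s)$, and so $c_s\to0$ in $L_2(I_1)$. Projecting onto the orthogonal complement of the constants, we see that $G/f$ and $F/f$ are constant on $I_1$. Evaluating $AF=A(gF+G)=0$ at $w_1$ shows that both constants are zero. Lemma 4.2(ii) with $I=I_1$ now gives $F=gF+G=0$. ■

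**Proof of Theorem 3.1:** We use a compactness–uniqueness argument of the kind familiar from elliptic estimates (Peetre, 1961). If the theorem fails, there are $\theta_j$ satisfying (S), $\tilde\theta_j$ and $h_j$ such that

$$\Gamma_{h_j}(\theta_j,\tilde\theta_j)+h_j^\beta=o(e_j),\qquad\text{where } e_j=\|g_j-\tilde g_j\|+|f_j-\tilde f_j|_{h_j}. \tag{4.2}$$

The $e_j$ are bounded, so $h_j\to0$. We write $h$ for $h_j$ and pass to subsequences freely. We may assume that $g_j\to g$ and $\tilde g_j\to\tilde g$ uniformly, that $f_j\to f$ and $\tilde f_j\to\tilde f$ weakly in $L_2$, and that the intervals in (S) converge. The limits $\theta$ and $\tilde\theta$ lie in $\Theta$, and $\theta$ satisfies (S) with the limiting intervals $I_0,I_1$.

Let $k=\lceil\beta\rceil+1$. For $\psi\in C^k[-C,C]$, put

$$v_j(\psi)=f_j\psi(g_j)-\tilde f_j\psi(\tilde g_j)=(f_j-\tilde f_j)\psi(g_j)+\tilde f_j\{\psi(g_j)-\psi(\tilde g_j)\}.$$

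By Lemma 4.1(i) and (4.2),

$$|v_j(\psi)|_h\le{\rm const.}\cdot\|\psi\|_{C^k}\,e_j. \tag{4.3}$$

*Step 1: the limits coincide.* Write $z_j=f_je^{iug_j}$ and $\tilde z_j=\tilde f_je^{iu\tilde g_j}$, suppressing $u$. Put $R_j=\Lambda(\tilde z_j)z_j-\Lambda(z_j)\tilde z_j$. For every $c\in\mathbb C$,

$$R_j=\Lambda(\tilde z_j)(z_j-c\tilde z_j)-\Lambda(z_j-c\tilde z_j)\tilde z_j. \tag{4.4}$$

Hence $[AR_j]_h\le{\rm const.}\cdot\inf_c[A(z_j-c\tilde z_j)]_h$, and (4.2) gives

$$\int_{-\tau}^\tau[AR_j]_h\,du+[A(f_j-\tilde f_j)]_h+[A(f_jg_j-\tilde f_j\tilde g_j)]_h=o(e_j). \tag{4.5}$$

Along a subsequence, $[AR_j]_h=o(e_j)$ for almost every $u$. Test against a fixed $\xi\in C_c^\infty(a+\ell,b)$ and let $j\to\infty$. This yields the hypotheses of Lemma 4.3(i). Thus $\tilde\theta=\theta$, and in particular $\|g_j-\tilde g_j\|_\infty\to0$.

*Step 2: removing the factor $c$.* Put $F_j=(f_j-\tilde f_j)/e_j$ and $G_j=\tilde f_j(g_j-\tilde g_j)/e_j$. By Taylor's formula and Step 1,

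$$\frac{z_j-\tilde z_j}{e_j}=(F_j+iuG_j)e^{iug_j}+o(1)\ \text{ in }L_2,\qquad\frac{f_jg_j-\tilde f_j\tilde g_j}{e_j}=g_jF_j+G_j.$$

By (4.2), Lemma 4.1(iii) applies to $F_j$; call the limit $F$. The $G_j$ are bounded in $L_2$, and we may assume that they converge weakly to some $G$.

Take $c=1$ in (4.4), apply $A$, divide by $e_j$, and test against a fixed $\xi$. Treat the last two terms of (4.5) in the same way. In the limit we obtain the hypotheses of Lemma 4.3(ii), so $F=G=0$.

It follows that $\Lambda(z_j-\tilde z_j)/e_j\to0$ for every $|u|\le\tau$, and by (4.3) the convergence is bounded. Moreover $|u\tilde g_j|\le1$, so ${\rm Re}\,\Lambda(\tilde z_j)\ge\cos(1)/C$. From (4.4) with $c=1$, (4.5) and dominated convergence,

$$Q_j:=\int_{-\tau}^\tau[A(z_j-\tilde z_j)]_h\,du=o(e_j).$$

*Step 3: splitting by the response.* If $\psi(y)=\int_{-\tau}^\tau e^{iuy}\vartheta(u)\,du$ with $\vartheta$ bounded, then $[Av_j(\psi)]_h\le\|\vartheta\|_\infty Q_j=o(e_j)$. Such functions are dense in $C^k[-C,C]$. Indeed, taking for $\vartheta$ the $m$th derivative of $K_\eta$, with $\eta<\tau$, gives $(-iy)^mK^{\rm ft}(\eta y)$. This tends to $(-iy)^m$ as $\eta\to0$, and polynomials are dense. In view of (4.1) and (4.3), we conclude that

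$$[Av_j(\psi)]_h=o(e_j)\quad\text{for every }\psi\in C^k[-C,C].$$

Suppose that $\psi$ vanishes near $g(I_0)$ or near $g(I_1)$. For large $j$, $v_j(\psi)$ then vanishes on the corresponding interval, and Lemma 4.2(i) gives $|v_j(\psi)|_h=o(e_j)$. The sets $g(I_0)$ and $g(I_1)$ are compact and disjoint, so every $\psi$ is a sum of two such functions. The choices $\psi(y)=1$ and $\psi(y)=y$ yield

$$|f_j-\tilde f_j|_h+|f_jg_j-\tilde f_j\tilde g_j|_h=o(e_j).$$

Since $\tilde f_j(g_j-\tilde g_j)=(f_jg_j-\tilde f_j\tilde g_j)-g_j(f_j-\tilde f_j)$, Lemma 4.1(i) gives $|\tilde f_j(g_j-\tilde g_j)|_h=o(e_j)$. Lemma 4.1(ii) then gives $\|g_j-\tilde g_j\|=o(e_j)$. Altogether $e_j=o(e_j)$, a contradiction. ■

**Proof of Theorem 3.2:** Let $\theta$ be the restriction of $(g,f_X)$ to $[a,b]$, and put

$$\Delta=\int_{-\tau}^\tau[\widehat p_u-p_u]_h\,du+[\widehat p_0-p_0]_h+[\widehat p_Y-p_Y]_h.$$

Taking $c=\varphi_\varepsilon(u)$ in (2.6) shows that $\widehat\Gamma(\theta)\le\Delta$. Since $E\varepsilon^2\le EY^2\le C$, we have $|\varphi_\varepsilon(u)|\ge1-u^2C/2\ge1/2$ for $|u|\le\tau$. By (2.5), (2.7) and the triangle inequality,

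$$\tfrac12\Gamma_h(\theta,\widehat\theta)\le\widehat\Gamma(\widehat\theta)+\Delta\le2\Delta+1/n.$$

The averages in (2.4) have variance at most $C/n$ for each $t$. Let $\widehat p$ be either of the estimators in (2.4) and $p$ its expectation. By Parseval's identity, the Cauchy–Schwarz inequality and (2.3),

$$E[\widehat p-p]_h^2\le\frac{\rm const.}{n}\int\frac{(1+|t|)^{2\alpha}}{1+|ht|^{2\sigma}}\,dt\le\frac{\rm const.}{nh^{2\alpha+1}}.$$

The same bound holds for $E\Delta^2$, and Theorem 3.1 gives

$$E\|\widehat g-g\|^2+E|\widehat f-f_X|_h^2\le{\rm const.}\cdot\big(n^{-1}h^{-2\alpha-1}+h^{2\beta}\big).$$

This proves the first claim. Over $\mathcal M'$, the same argument applies to the restricted minimizer. In that case Lemma 4.1(ii), with weight $1$, also gives $\|\widehat f-f_X\|\le{\rm const.}\cdot(|\widehat f-f_X|_h+h^\beta)$. ■

**Proof of Theorem 3.3:** One construction covers all three cases. As in the lower bounds of Hall and Meister (2007) and Goldenshluger and Kim (2021), it hides a perturbation near the zeros of $f_\delta^{\rm ft}$. Let $h=n^{-1/(2\kappa\beta+2\nu+1)}$. Define $N$ and $\eta$ by

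$$\eta/N=h^\beta,\qquad \eta=1\ \text{ in (a) and (b)},\qquad\eta=N^{(1-\nu)/2}\ \text{ in (c)}.$$

*The hypotheses.* Choose $g_0\in C_c^\infty(\mathbb R)$ with $0\le g_0\le1$, equal to $0$ near $[a,a+\ell]$ and to $1$ near $[b-\ell,b]$. Let it rise on one short interval and fall on a translate of that interval by a multiple of $L$. Then there is an interval $I\subset[b-\ell,b]$, of length less than $L$, such that $g_0$ is constant on each $I+kL$, $k\in\mathbb Z$.

Let $f_0,f_1\in C_c^\infty(\mathbb R)$ be nonnegative, each with integral $1/2$. Take $f_0$ equal to a constant $\bar f>0$ within distance $2\ell$ of $[a,b]\cup{\rm supp}\,g_0$, and $f_1$ equal to a constant $2c_0>0$ on $[-2L,2L]$. Let $\zeta\in C_c^\infty(-1,1)$ satisfy $0\le\zeta\le1=\zeta(0)$.

With $T_y$ denoting translation by $y$, put

$$S_h=\prod_{r=0}^{\nu-1}(1-T_{2^rh})=\sum_{l=0}^{2^\nu-1}\pm T_{lh}.$$

The signs are those of the Prouhet–Thue–Morse sequence. Choose $M\asymp1/h$ disjoint blocks $[x_i,x_i+2^\nu h]\subset I$. For $\omega\in\{-1,1\}^M$, define

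$$B_i(x)=\frac{c_0}{N}\sum_{k\in\mathbb Z}\zeta(k/N)\,B\Big(\frac{x-x_i-kL}{h}\Big),\qquad v_\omega=\sum_{i=1}^M\omega_iS_hB_i,$$

$$f_\omega=f_0+N^{-1}f_1(\cdot/N)+v_\omega,\qquad g_\omega=\eta f_0g_0/f_\omega,$$

with $g_\omega=0$ where $g_0=0$. We have $\int v_\omega=0$ and $|v_\omega|\le c_0/N$. For large $n$, $f_\omega$ is therefore a density, $f_\omega\ge f_0$ everywhere, and $f_\omega\geq c_0/N$ on $[-2NL,2NL]$. In particular $0\le g_\omega\le\eta\le1$.

Let $\phi$ be the standard normal density. We give $(X,Y)$ the density

$$\begin{cases}f_\omega(x)\,\phi\{y-g_\omega(x)\}&\text{in (a) and (c)},\\ f_0(x)\,\phi\{y-g_0(x)\}+\{f_\omega(x)-f_0(x)\}\,\phi(y)&\text{in (b)}.\end{cases}$$

In each case the design density is $f_\omega$ and the regression curve is $g_\omega$. Also,

$$\|g_\omega\|_{C^\beta}\le{\rm const.}\cdot\eta\,(1+N^{-1}h^{-\beta})\le{\rm const.}$$

In (a) and (b), the norms $\|f_\omega\|_{C^\beta}$ are bounded and $g_\omega\to g_0$ uniformly, so (S) holds. None of these bounds depends on $C$. Hence, for $C$ large, the models belong to the stated classes.

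*Changing one sign.* In case (b), and wherever $g_0=0$, the density of $(X,Y)$ depends on $\omega$ only through the additive term $v_\omega(x)\phi(y)$. In cases (a) and (c), on the finitely many intervals $I+kL$ where $g_0=1$, it equals $H\{v_\omega(x),y\}$, where

$$H(t,y)=(\bar f+2c_0/N+t)\,\phi(y-\gamma),\qquad\gamma=\frac{\eta\bar f}{\bar f+2c_0/N+t}\in[0,\eta].$$

Put $\bar\phi(y)=\max_{0\le\gamma\le1}|\phi''(y-\gamma)|$. By Taylor's formula,

$$\partial_tH=\phi(y-\gamma)+\gamma\phi'(y-\gamma)=\phi(y)+O\{\eta^2\bar\phi(y)\}.$$

The function $H(t,y)-H(-t,y)$ is odd in $t$, and the translates in $S_hB_i$ have disjoint supports. Hence changing $\omega_i$ from $-1$ to $1$ changes the density of $(X,Y)$ by

$$S_h\{2B_i(x)\phi(y)+V(x,y)\},$$

where $S_h$ acts on $x$. Here $V=0$ in case (b). In the other cases, $|V|\le{\rm const.}\cdot\eta^2N^{-1}\bar\phi(y)$, and $V$ is supported in $x$ on a bounded number of intervals of length $h$ inside ${\rm supp}\,g_0$.

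The density of $(W,Y)$ is obtained by convolution with $q$ in the first variable. We have $|1-e^{it2^rh}|\le2^rh|t|$ and $|t|^\nu|q^{\rm ft}(t)|=|\mu^{\rm ft}(t)|$. For $v\in L_2(\mathbb R)$, Parseval's identity therefore gives

$$\int|q*S_hv|^2\le{\rm const.}\cdot h^{2\nu}\int|\mu*v|^2.$$

Convolution with $\mu$ is the operator $L^{-\nu}(1-T_L)^\nu$, and the $\nu$th differences of $k\mapsto\zeta(k/N)$ are $O(N^{-\nu})$. Thus

$$\int|\mu*B_i|^2\le{\rm const.}\cdot hN^{-2\nu-1},\qquad\int|\mu*V(\cdot,y)|^2\le{\rm const.}\cdot h\eta^4N^{-2}\bar\phi^2(y).$$

Let $\underline\phi(y)=\min_{0\le\gamma\le1}\phi(y-\gamma)$. The density of $(W,Y)$ is at least ${\rm const.}\cdot\underline\phi(y)/N$ on the support of $q*S_hB_i$, and at least ${\rm const.}\cdot\underline\phi(y)$ on that of $q*S_hV$. Since $(\phi^2+\bar\phi^2)/\underline\phi$ is integrable, the $\chi^2$ divergence between neighbouring models, for one observation, is at most

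$${\rm const.}\cdot h^{2\nu+1}\big(N^{-2\nu}+\eta^4N^{-2}\big),$$

where the second term is absent in (b). In all three cases this is $O(h^{2\kappa\beta+2\nu+1})=O(1/n)$. The divergences for $n$ observations are therefore bounded.

*Conclusion.* By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), bounded $\chi^2$ divergences between neighbours imply that every estimator of $\omega$ has maximal expected Hamming loss at least ${\rm const.}\cdot M$. On the $i$th block, $g_\omega$ depends only on $\omega_i$. Its two versions there are at squared $L_2$ distance at least ${\rm const.}\cdot\eta^2N^{-2}h={\rm const.}\cdot h^{2\beta+1}$. The minimax MISE is thus at least ${\rm const.}\cdot Mh^{2\beta+1}\asymp h^{2\beta}$, as claimed.

When $\eta=1$, the densities $f_\omega$ are separated by the same order, which gives the bounds for $f_X$ in (a) and (b). Finally, each $f_\omega$ from (b), combined with $g_0$ and an independent standard normal error, defines a member of $\mathcal M'$ with the same law of $W$. This proves the last assertion. ■

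**Proof of Proposition 3.4:** With $E_\pm$ as in the proof of Lemma 4.2, the measure $E_+-E_-$ is nonzero, vanishes on $(-\ell,0)$, and satisfies $\mu*(E_+-E_-)=0$. Let $I$ be the interval in (a), or any interval of length less than $\ell$ in (b). Convolving with a narrow smooth bump and translating, we obtain a smooth $U\not\equiv0$ with $U=0$ near $I$ and $\mu*U=0$.

Put $v_0=U^{(\nu)}$. Then $q*v_0=0$, and $v_0\not\equiv0$ because $U$ is not a polynomial. By Lemma 4.2(ii), applied on arbitrarily large intervals, $v_0$ does not vanish identically on any interval longer than $\ell$. Modify $v_0$ far from $D\cup I\cup[a,b]$ so that it has compact support and integral zero, and multiply it by a small constant. This gives $v\in C_c^\infty(\mathbb R)$ with $|v|\le f/2$, $v=0$ on $I$, and $q*v=0$ on $D$.

In (a), $g$ equals a constant $c$ wherever $v\ne0$. The two laws of $(W,Y)$ differ by $2(q*v)(w)\,dw\,P(c+\varepsilon\in dy)$, which vanishes for $w\in D$. Since $b-a>\ell$, the densities $f\pm v$ differ on $[a,b]$.

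In (b), give $(X,Y)$ the densities

$$\tfrac12f(x)\,\phi\{y-2g(x)\}+\{\tfrac12f(x)\pm v(x)\}\,\phi(y).$$

The two models agree on $D$, and their regression curves are $fg/(f\pm v)$. By (S), $g$ has no zero on at least one of $I_0$ and $I_1$, and the curves differ on that interval. ■
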